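\documentclass[11pt,a4paper]{amsart}
\usepackage[top=4cm,bottom=4cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title[List-Decodable Codes near the Plotkin Point]{On the Rate of
  List-Decodable Codes near the Plotkin Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

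\begin{abstract}
  For a weight on a finite ring and a fixed list size, list-decodable
  codes of positive rate exist up to a certain relative radius, the
  Plotkin point. If this point is positive and the radius is $1-\eps$
  times its value, random codes have rate of order $\eps^2$, while
  upper bounds of Elias type have order $\eps$.

  This paper proves an upper bound of order $\eps^2\log(1/\eps)$ for
  codes that need not be linear, and so determines the exponent. For
  average-radius list decoding it holds for every weight and every list
  size. It also holds for the minimum distance under every non-zero
  symmetric weight.

  For ordinary list decoding we prove it for every metric, in
  particular the overweight on any finite ring, when the list size is
  odd. For the Hamming metric and for list recovery we prove it over
  every alphabet and for every list size with positive Plotkin point.
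\end{abstract}

\maketitle

\section{Introduction}

The size of the best codes of a given relative distance is unknown even
over the binary alphabet. Close to the Plotkin point, where the rate
drops to zero, the picture is nevertheless almost complete. At a gap
$\eps$ below this point the Gilbert-Varshamov bound has order $\eps^2$,
and the bound of McEliece, Rodemich, Rumsey and Welch \cite{mrrw} has
order $\eps^2\log(1/\eps)$. Recent improvements, see \cite{ag}, have not
changed this order. The same holds for larger alphabets \cite{aal} and
for spherical codes \cite{kl}. The older argument of Elias only gives
the order $\eps$.

Since the work of Hammons et al.\ \cite{hamm}, coding theory over rings
has made use of many other weights. Greferath and O'Sullivan \cite{go}
proved Plotkin and Elias bounds for homogeneous weights. Gassner,
Greferath, Rosenthal and Weger \cite{ggrw} studied list decoding for
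these weights and introduced the overweight. Their Plotkin bound shows a
feature that is absent in the Hamming metric: the extremal distribution
lives on a proper ideal and is in general not unique. For arbitrary
distances there is an Elias bound by Dalai \cite{dal}, and linear
programming bounds are available in special cases, such as \cite{cdp}.

Less is known for lists of size $L\geq2$. Blinovsky \cite{bl} found the
Plotkin point of binary codes together with a bound of Elias type.
Resch, Yuan and Zhang \cite{ryz} established such results for all
alphabets and for list recovery, and Zhang, Budkuley and Jaggi
\cite{zbj} characterized the Plotkin point of general adversarial
channels. The results closest to ours concern the binary Hamming metric.
Ashikhmin, Barg and Litsyn \cite{abl} applied the linear programming
bound to $L=2$. Polyanskiy \cite{pol} did so for odd $L$ and deduced
that the rate then has slope zero at the Plotkin point. We know of no
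such result for $L\geq 2$ in the non-binary Hamming metric or for
general weights.

We show that the exponent $2$ does not depend on the geometry of the
alphabet. For a fixed alphabet and list size with positive Plotkin
point, we prove
$$
c\,\eps^2\;\leq\;\text{optimal rate at $(1-\eps)$ times the Plotkin
  point}\;\leq\;c'\,\eps^2\log(1/\eps)
$$
for $0<\eps\leq 1/2$ in each of the following settings:
\begin{itemize}
\item[i)] average-radius list decoding, for every weight and every $L$,
  and the minimum distance, for every symmetric weight
  (Corollary~\ref{cor:avg});
\item[ii)] list decoding in every metric, for odd $L$
  (Corollary~\ref{cor:ties});
\item[iii)] list decoding in the Hamming metric, and list recovery, over
  every alphabet and for every $L$ (Corollary~\ref{cor:ties} and
  Theorem~\ref{thm:binary}).
\end{itemize}
The lower bound is standard, and the contribution is the upper bound.
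It has the same order as the best known bound for binary codes and
unique decoding. For ordinary list decoding with an arbitrary weight we
only obtain a sufficient condition (Theorem~\ref{thm:ties}).

The difficulty is that the Plotkin argument provides a form that is
non-negative on probability distributions only, whereas the linear
programming method needs positive semidefiniteness. We overcome this in
two steps. First, we place several independent pairs of correlated
codewords in one list. By Wick's formula, this imitates a small random
perturbation of each column distribution, to which the Plotkin
inequality still applies. Second, the size of an admissible perturbation
is governed by the moments of subcodes, and this leads to a recursion
that can be solved.

The last section passes from the average radius to the ordinary radius.

\section{Preliminaries}

Throughout, $X$ is an alphabet with $q\geq2$ elements, for example a
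finite ring. A code is any subset $C\subseteq X^n$. Logarithms are
natural, and $\avg_i$ stands for $\frac1n\sum_{i=1}^n$. The \emph{optimal
rate} of a class of codes is the upper limit of $\frac1n\log M_n$, where
$M_n$ is the largest size of a code of length $n$ in the class.

As in \cite{ggrw}, a \emph{weight} on a finite ring $R$ is a function
$w:R\to\RR_{\geq0}$ with $w(0)=0$. It is \emph{symmetric} if
$w(-a)=w(a)$ for all $a$. The \emph{overweight} is $1$ on the units and
$2$ on all other non-zero elements, and it induces a metric. The
following notion covers weights and list recovery at once.

\begin{definition}
  Let $Y$ be a finite set. A \emph{cost function} is a map
  $d:X\times Y\to\RR_{\geq0}$ with $\min_y d(a,y)=0$ for all $a\in X$.
  We extend it additively to $X^n\times Y^n$. A code $C$ is
  \emph{$(\rho,L)$-list decodable} if
  $$\max_j d(x^j,y)>\rho n$$
  for all $y\in Y^n$ and all distinct $x^1,\ldots,x^{L+1}\in C$. It is
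  \emph{average-radius $(\rho,L)$-list decodable} (cf.\ \cite{gn}) if
  this holds with the mean over $j$ in place of the maximum. We write
  $\beta_L(\rho)$ for the optimal rate of $(\rho,L)$-list decodable
  codes.
\end{definition}

A weight gives the cost function $d(a,y)=w(a-y)$ on $X=Y=R$. In
\emph{list recovery} with input lists of size $\ell$, the set $Y$
consists of the $\ell$-subsets of $X$, and $d(a,y)$ is $0$ if $a\in y$
and $1$ otherwise.

\begin{definition}
  Let $r\geq2$. A \emph{spread function} is a symmetric function
  $f:X^r\to\RR_{\geq0}$, not identically zero, that vanishes on constant
  tuples and satisfies
  \begin{equation}\label{eq:concave}
    f(a,a,u)+f(b,b,u)\leq 2f(a,b,u)
    \qquad (a,b\in X,\ u\in X^{r-2}).
  \end{equation}
  For a distribution $P$ on $X$, let $f(P)$ be the expectation of $f$
  under $P^{\otimes r}$. The \emph{Plotkin point} of $f$ is
  $f^*=\max_P f(P)$. For words we put
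  $$f(x^1,\ldots,x^r)=\avg_i f(x^1_i,\ldots,x^r_i).$$
  We write $\alpha_f(\delta)$ for the optimal rate of codes in which
  $f(x^1,\ldots,x^r)>\delta$ for all distinct codewords
  $x^1,\ldots,x^r$.
\end{definition}

Taking for $P$ the empirical distribution of a tuple that maximizes $f$,
we see that
\begin{equation}\label{eq:max}
  0<\max f\leq r^rf^*.
\end{equation}

For $r=2$, every non-zero symmetric weight gives the spread function
$w(a-b)$. The generalized Hamming distance of $r$ points, see \cite{bz},
is a second example. The main one, with $r=L+1$, is the \emph{average
radius}
$$f_L(a_1,\ldots,a_r)=\min_{y\in Y}\frac1r\sum_{j=1}^r d(a_j,y),$$
provided it is not identically zero. To verify \eqref{eq:concave}, use a
minimizer for $(a,b,u)$ in both terms on the left. We write
$\rho_L=\max_Pf_L(P)$.

A \emph{kernel} on a code $C$ is a real symmetric matrix $F$ indexed by
$C$. Products, powers and exponentials of kernels are taken entrywise.
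For non-empty $U\subseteq C$ we put
$$\av{F}_U=\frac1{|U|^2}\sum_{x,y\in U}F(x,y).$$
By Schur's theorem, products of positive semidefinite kernels are
positive semidefinite, and so have non-negative means. We recall the
following form of the Welch bound \cite{welch}, which also underlies
Alon's rank argument \cite{alon}.

\begin{lemma}[Welch bound]\label{lem:welch}
  Let $t$ be a positive semidefinite kernel on $C$ of rank at most $D$,
  whose diagonal entries have mean at least $\kappa>0$. Then for
  $1\leq N\leq D$,
  $$\av{t^{2N}}_C\geq\left(\frac{\kappa^2N}{2eD}\right)^N.$$
\end{lemma}

\begin{proof}
  The kernel $t^N$ has rank at most $\binom{D+N-1}{N}\leq(2eD/N)^N$. By
  convexity its trace is at least $|C|\kappa^N$. The squared trace of a
  symmetric matrix is at most its rank times the sum of its squared
  entries.
\end{proof}

\section{Bounds for Spread Functions}

In this section $f$ is a spread function on $X^r$. All constants,
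including those in $O(\cdot)$, depend only on $q$ and $r$.

\subsection{A Gilbert-Varshamov Bound}

The lower bound follows from the usual random choice with expurgation.

\begin{proposition}\label{prop:gv}
  For $0<\eps<1$ we have
  $\alpha_f((1-\eps)f^*)\geq 2\eps^2/((r-1)r^{2r})$.
\end{proposition}

\begin{proof}
  Choose $M$ words with independent entries drawn from a distribution
  attaining $f^*$. By Hoeffding's inequality and \eqref{eq:max}, any $r$
  of them satisfy $f\leq(1-\eps)f^*$ with probability at most
  $p=\exp(-2n\eps^2/r^{2r})$. For $M=\lfloor p^{-1/(r-1)}\rfloor$, the
  expected number of such $r$-sets is at most $M/2$. Fix an outcome with
  at most this many, and delete one word from each. No remaining word
  occurs $r$ times, so at least $M/(2r)$ distinct words are left.
\end{proof}

\subsection{An Upper Bound near the Plotkin Point}

Put
$$K=r^{-r}\left(1-f/f^*\right),$$
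so that $|K|\leq1$ by \eqref{eq:max}. We identify symbols with the unit
vectors of $\RR^X$ and extend $K$ to a symmetric $r$-linear form. By the
definition of $f^*$ and homogeneity,
\begin{equation}\label{eq:plotkin}
  k(z):=K(z,\ldots,z)\geq0\qquad\text{for all } z\in\RR_{\geq0}^X.
\end{equation}
For a distribution $P$ we consider the bilinear form
$$H_P(u,v)=K(u,v,P,\ldots,P).$$
It may be indefinite and it may be singular. The first lemma shows that
it never vanishes on the support of $P$.

\begin{lemma}\label{lem:nondeg}
  There is a constant $\kappa>0$ such that every distribution $P$
  satisfies
  $$\sum_{a,b\in X}P(a)P(b)H_P(a,b)^2\geq\kappa.$$
\end{lemma}

\begin{proof}
  We only use that $K$ is symmetric, bounded by $1$, equal to $r^{-r}$
  on constant tuples, and that
  \begin{equation}\label{eq:convex}
    K(a,a,u)+K(b,b,u)-2K(a,b,u)\geq0.
  \end{equation}
  The pairs $(K,P)$ with these properties form a compact set, so it is
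  enough to show that the sum is never zero.

  Suppose that $H_P(a,b)=0$ for all $a,b$ in the support $A$ of $P$. For
  such $a,b$, the left side of \eqref{eq:convex} has mean zero when $u$
  is drawn from $P^{\otimes(r-2)}$. Hence it vanishes for all
  $u\in A^{r-2}$.

  We deduce that $K=r^{-r}$ on $A^r$, by induction on the number of
  distinct symbols in a tuple. Suppose that the symbols $a\neq b$ both
  occur, and together fill $m$ places. Keep the other places fixed. Then
  $K$ has vanishing second differences as a function of the number
  $j\in\{0,\ldots,m\}$ of occurrences of $a$. By induction it equals
  $r^{-r}$ for $j=0$ and $j=m$, and therefore for all $j$. It follows
  that $H_P=r^{-r}$ on $A^2$, a contradiction.
\end{proof}

The second lemma bounds $H_P$ by the values of $k$ at non-negative
vectors.

\begin{lemma}\label{lem:grad}
  Let $P$ be a distribution and let $v\in\RR_{\geq0}^X$ satisfy
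  $\|v\|_1\leq4$. Then
  $$\sum_{a\in X}P(a)H_P(a,v)^2\leq O(1)\int_0^1k(P+sv)\,ds.$$
\end{lemma}

\begin{proof}
  Fix $a\in X$ and $s\in[0,1]$. Put $z=P+sv$ and $g(s)=K(a,z,\ldots,z)$,
  so that $\|z\|_1\leq5$ and $|g(s)|\leq5^{r-1}$. If $|h|\leq P(a)$,
  then $z+ha$ is non-negative, and \eqref{eq:plotkin} gives
  $$0\leq k(z+ha)\leq k(z)+rhg(s)+6^rh^2.$$
  The choice $h=-6^{-r}P(a)g(s)$ yields $P(a)g(s)^2\leq6^rk(P+sv)$.

  Now $g$ is a polynomial of degree less than $r$ with linear
  coefficient $(r-1)H_P(a,v)$. All norms on the space of these
  polynomials are equivalent, so
  $H_P(a,v)^2\leq O(1)\int_0^1g(s)^2ds$. Multiply by $P(a)$ and sum over
  $a$.
\end{proof}

For the next two propositions, let $0<\eps\leq1/(2q)$, and let $C$ be a
code in which any $r$ distinct words satisfy $f>(1-\eps)f^*$. Such words
also satisfy
\begin{equation}\label{eq:code}
  \avg_iK(x^1_i,\ldots,x^r_i)\leq\eps.
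\end{equation}
Let $P_i$ be the distribution of the $i$th entry of a uniformly random
codeword, write $H_i=H_{P_i}$, and define
$$t(x,y)=\avg_i\sum_{a\in X}P_i(a)H_i(a,x_i)H_i(a,y_i).$$
This kernel on $C$ is positive semidefinite, has rank at most $qn$, and
satisfies $|t|\leq1$. By Lemma~\ref{lem:nondeg}, its diagonal entries
have mean at least $\kappa$.

The following inequality is the main step.

\begin{proposition}\label{prop:key}
  There is a constant $c_1\geq1$ with the following property. Let
  $U\subseteq C$ with $|U|\geq1/\eps$, and let $F$ be a positive
  semidefinite kernel with non-negative entries. Let $B>0$ satisfy
  \begin{itemize}
  \item[i)] $\av{F}_V\leq B$ for all $V\subseteq U$ with
    $|V|\geq\eps|U|$,
  \item[ii)] $F(x,x)\leq\eps B|U|$ for all $x\in U$.
  \end{itemize}
  Then $\av{tF}_U\leq c_1\eps B$.
\end{proposition}

\begin{proof}
  Consider the measure $\Pi(x,y)=F(x,y)/(B|U|^2)$ on $U\times U$. Its
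  total mass is at most $1$, and the diagonal has mass at most $\eps$.
  For each $i$, the $q\times q$ matrix
  $$S_i(a,b)=\Pi\{(x,y)\mid x_i=a,\ y_i=b\}$$
  is positive semidefinite. Let $Q_i$ be the distribution of the $i$th
  entry of a uniformly random word of $U$, and put
  $Q_i'(a)=Q_i(a)+2\eps$. Then $\|Q_i'\|_1\leq2$, and
  \begin{equation}\label{eq:diag}
    S_i(a,a)\leq Q_i'(a)^2.
  \end{equation}
  To see this, apply i) to $V=\{x\in U\mid x_i=a\}$. If this set is too
  small, first enlarge it to size $\lceil\eps|U|\rceil\leq2\eps|U|$,
  which is allowed because $F\geq0$.

  By Gauss-Hermite quadrature, there is a finitely supported random
  variable with the same first $r$ moments as a standard Gaussian. Let
  $b_0$ bound its absolute value, let $\xi\in\RR^X$ consist of
  independent copies of it, and put
  $$\sigma=\frac1{b_0\sqrt q},\qquad G_i=\sigma S_i^{1/2}\xi,\qquad
  v_i=Q_i'+G_i,$$
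  where $S_i^{1/2}$ is the matrix square root. The Cauchy-Schwarz
  inequality and \eqref{eq:diag} give
  $|G_i(a)|\leq S_i(a,a)^{1/2}\leq Q_i'(a)$. Hence $v_i$ is always
  non-negative, and $\|v_i\|_1\leq4$.

  The vector $G_i$ has mean zero and covariance $\sigma^2S_i$. Therefore
  $$\E\,H_i(a,v_i)^2\geq
  \sigma^2\sum_{b,b'}S_i(b,b')H_i(a,b)H_i(a,b'),$$
  and Lemma~\ref{lem:grad} implies
  \begin{equation}\label{eq:lower}
    \frac{\sigma^2}{B}\av{tF}_U\leq
    O(1)\int_0^1\avg_i\E\,k(P_i+sv_i)\,ds.
  \end{equation}

  It remains to bound the integrand by $O(\eps)$. The moments of $G_i$
  up to order $r$ are those of a Gaussian vector. We view $K$ as a
  linear form on tensors and apply Wick's formula, which gives
  $$\E\,k(P_i+sv_i)=\sum_{0\leq m\leq r/2}
  \frac{r!\,(s\sigma)^{2m}}{2^m\,m!\,(r-2m)!}\,
  K\bigl(S_i^{\otimes m}\otimes(P_i+sQ_i')^{\otimes(r-2m)}\bigr).$$
  The coefficients are non-negative and bounded. Replacing $Q_i'$ by
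  $Q_i$ changes each term by $O(\eps)$. After this replacement, the
  average over $i$ of the last factor is the integral of
  $\avg_iK(x_i^1,\ldots,x_i^r)$ against the measure
  $$\Theta=\Pi^{\otimes m}\otimes\nu^{\otimes(r-2m)}$$
  on $C^r$. Here $\nu$ is the uniform distribution on $C$ plus $s$ times
  the uniform distribution on $U$. The total mass of $\Theta$ is at most
  $2^r$. By \eqref{eq:code} and $|K|\leq1$, it suffices to show that the
  tuples with a repeated word have mass $O(\eps)$.

  For a repetition within one factor $\Pi$, this follows from the bound
  on the diagonal. Let $\pi$ be the marginal of $\Pi$. Since $\Pi$ is
  positive semidefinite, $\pi(x)^2\leq\Pi(x,x)\,\Pi(U\times U)$, and so
  $\sum_x\pi(x)^2\leq\eps$. Also $\sum_x\nu(x)^2\leq4/|U|\leq4\eps$. By
  the Cauchy-Schwarz inequality, repetitions between different factors
  have mass $O(\eps)$ as well.
\end{proof}

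We now apply this to all large subcodes at once.

\begin{proposition}\label{prop:moments}
  If $N\geq1$ is an integer and $|C|\geq\eps^{-5N}$, then
  $$\av{t^{2N}}_C\leq(2c_1)^{3N}\eps^{2N-1}.$$
\end{proposition}

\begin{proof}
  For integers $0\leq j\leq N$ and $0\leq h\leq3N$, let $m(j,h)$ be the
  largest of $\eps^{2j}$ and the numbers $\av{t^{2j}}_U$ with
  $U\subseteq C$ and $|U|\geq\eps^h|C|$. Thus
  $\eps^{2j}\leq m(j,h)\leq1$. We claim that for $j\geq1$ and $h<3N$,
  \begin{equation}\label{eq:rec}
    m(j,h)\leq2c_1\eps\sqrt{m(j,h+1)\,m(j-1,h+1)}.
  \end{equation}
  The right side is at least $\eps^{2j}$. Let $|U|\geq\eps^h|C|$, so
  that $|U|\geq\eps^{-2N-1}$, and put
  $$\lambda=\sqrt{\frac{m(j,h+1)}{m(j-1,h+1)}},\qquad
  F=t^{2j-2}(t+\lambda)^2,\qquad B=4m(j,h+1).$$
  The kernel $F$ is positive semidefinite, and
  $0\leq F\leq2t^{2j}+2\lambda^2t^{2j-2}$. This gives condition i) of
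  Proposition~\ref{prop:key}. It also gives
  $F\leq2+2\lambda^2\leq B\eps^{-2N}$, which implies ii). Odd powers of
  $t$ have non-negative means, and hence
  $$2\lambda\av{t^{2j}}_U\leq\av{tF}_U\leq4c_1\eps\,m(j,h+1).$$
  This proves \eqref{eq:rec}.

  Put $\varphi(j,h)=\log(m(j,h)/\eps^{2j})$. Then $\varphi(0,h)=0$, and
  \eqref{eq:rec} reads
  $$\varphi(j,h)\leq\log(2c_1)+
  \tfrac12\varphi(j,h+1)+\tfrac12\varphi(j-1,h+1).$$
  We have $\varphi(j,3N)\leq2j\log(1/\eps)\leq2^j\log(1/\eps)$, so
  induction on $l$ gives
  $$\varphi(j,3N-l)\leq l\log(2c_1)+2^j(3/4)^l\log(1/\eps).$$
  Take $j=N$ and $l=3N$, and note that $2\cdot(3/4)^3<1$.
\end{proof}

\begin{theorem}\label{thm:main}
  There are $c,c'>0$, depending only on $q$ and $r$, such that every
  spread function $f$ on $X^r$ and every $0<\eps\leq1/2$ satisfy
  $$c\,\eps^2\;\leq\;\alpha_f((1-\eps)f^*)\;\leq\;
  c'\,\eps^2\log(1/\eps).$$
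\end{theorem}

\begin{proof}
  The lower bound is Proposition~\ref{prop:gv}. Let
  $c_2=4eq(2c_1)^3/\kappa^2$. Since $\alpha_f\leq\log q$, we may assume
  that $\eps\leq1/(2q)$ and $c_2\eps^2\leq1$. Let $C$ be a code as above
  and put $N=\lceil c_2\eps^2n\rceil$. If $|C|\geq\eps^{-5N}$, then
  Lemma~\ref{lem:welch} and Proposition~\ref{prop:moments} give
  $$2(2c_1)^3\eps^2\leq\frac{\kappa^2N}{2eqn}\leq
  (2c_1)^3\eps^{2-1/N},$$
  which fails for large $n$. Hence $\log|C|<5N\log(1/\eps)$ for all
  large $n$.
\end{proof}

\begin{corollary}\label{cor:avg}
  The two bounds of Theorem~\ref{thm:main} hold for the optimal rate of
  \begin{itemize}
  \item[i)] average-radius $((1-\eps)\rho_L,L)$-list decodable codes,
    for every cost function and every $L\geq1$ with $\rho_L>0$;
  \item[ii)] codes of minimum distance greater than $(1-\eps)\delta^*n$,
    for every non-zero symmetric weight $w$ on a finite ring, where
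    $$\delta^*=\max_P\sum_{a,b}P(a)P(b)\,w(a-b).$$
  \end{itemize}
\end{corollary}

\begin{proof}
  Apply the theorem to $f_L$ and to $f(a,b)=w(a-b)$.
\end{proof}

\begin{remark}
  For the overweight on a local ring with maximal ideal $J\neq0$, the
  inequality behind the Plotkin bound in \cite{ggrw} shows that
  $\delta^*=2(1-1/|J|)$. The maximum is attained by the uniform
  distribution on $J$.

  When $K$ is the sum of a positive semidefinite and a non-negative
  matrix, part ii) can also be deduced from the bound for spherical
  codes \cite{kl}. Such a decomposition need not exist. For the weight
  on $\mathbb Z_5$ with $w(\pm1)=0$ and $w(\pm2)=1$, the matrix $K$ is a
  multiple of the Horn matrix, which has none \cite{hn}.
\end{remark}

\section{Bounds for List-Decodable Codes}

We now fix a cost function $d$ and a list size $L$ with $\rho_L>0$, and
put $r=L+1$. Constants may depend on $d$ and $L$. Our aim is the estimate
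\begin{equation}\label{eq:law}
  c\,\eps^2\;\leq\;\beta_L((1-\eps)\rho_L)\;\leq\;
  c'\,\eps^2\log(1/\eps)\qquad(0<\eps\leq1/2).
\end{equation}
The lower bound always holds, because average-radius list decodability
implies list decodability. For the upper bound we may assume that $\eps$
is small.

The \emph{joint type} of $r$ words is the empirical distribution of their
$n$ columns in $X^r$. Two distributions are \emph{$\eta$-close} if they
differ by at most $\eta$ at every point. Passing to a subcode with nearly
symmetric joint types is a familiar step, usually carried out with
Ramsey's theorem \cite{bl,pol,abp,zbj}. We need a version that loses
only a constant factor in the rate, and obtain it from an energy
increment argument.

\begin{lemma}\label{lem:subcode}
  Given $q$, $r$ and $0<\eta\leq1$, there are $\theta>0$ and $M_0$ with
  the following property. For every code $C\subseteq X^n$ of size
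  $M\geq M_0$ there are a subcode $C'$ of size at least $M^\theta$ and
  distributions $P_1,\ldots,P_n$, such that any $r$ distinct words of
  $C'$ have joint type $\eta$-close to $\avg_iP_i^{\otimes r}$.
\end{lemma}

\begin{proof}
  Regard words as unit vectors in $(\RR^X)^n$, with inner product
  $u\cdot v=\avg_i\sum_au_i(a)v_i(a)$, and let $p_V$ be the mean of a set
  $V$ of words. Choose a non-empty $U\subseteq C$ maximizing
  $$\|p_U\|^2+2\,\frac{\log|U|}{\log M}.$$
  Comparison with $C$ shows that $|U|\geq\sqrt M$. Write
  $p=p_U=(P_1,\ldots,P_n)$ and $\delta=\eta/r$, and put
  $$U'=\{x\in U\mid x\cdot p\geq\|p\|^2-\delta^2/4\}.$$
  Since $x\cdot p$ is at most $1$ and has mean $\|p\|^2$ on $U$, we have
  $|U'|\geq\delta^2|U|/8$.

  Let $V\subseteq U'$ with $|V|\geq M^{-\delta^2/4}|U|$. Maximality gives
  $\|p_V\|^2\leq\|p\|^2+\delta^2/2$, and the definition of $U'$ then gives
  $\|p_V-p\|\leq\delta$. Consequently, for any fixed $v$ with
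  $\|v\|\leq1$, fewer than $M^{-\delta^2/4}|U|$ words $x\in U'$ satisfy
  $(x-p)\cdot v>\delta$. Thus a uniformly random $x\in U'$ satisfies
  $|(x-p)\cdot v|>\delta$ with probability at most
  $16\delta^{-2}M^{-\delta^2/4}$.

  Let $x^1,\ldots,x^r$ be independent and uniform in $U'$, and fix
  $a\in X^r$. The difference at $a$ between their joint type and
  $\avg_iP_i^{\otimes r}$ is
  $$\sum_{j=1}^r\avg_i\Bigl(\bigl(\mathbf 1[x^j_i=a_j]-P_i(a_j)\bigr)
  \prod_{l<j}\mathbf 1[x^l_i=a_l]\prod_{l>j}P_i(a_l)\Bigr).$$
  The $j$th term has the form $(x^j-p)\cdot v$, where $\|v\|\leq1$ and
  $v$ is independent of $x^j$. So the tuple fails to be $\eta$-close with
  probability at most $16rq^r\delta^{-2}M^{-\delta^2/4}$.

  Finally, sample $\lceil M^\theta\rceil$ words independently from $U'$,
  where $\theta=\delta^2/(8r)$. As $M\to\infty$, the expected numbers of
  failing tuples and of repeated words tend to zero, uniformly in $n$.
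\end{proof}

\subsection{Cost Functions with Ties}

If a column admits two different optimal centers, we can shift distance
from one word to another without changing the average.

\begin{definition}
  A tuple $a\in X^r$ is a \emph{tie} if $\sum_jd(a_j,y)$ has two
  minimizers $y,y'$ such that $d(a_j,y)\neq d(a_j,y')$ for some $j$.
\end{definition}

\begin{lemma}\label{lem:balance}
  Let the joint type of $x^1,\ldots,x^r$ be $\eta$-close to
  $T=\avg_iP_i^{\otimes r}$.
  \begin{itemize}
  \item[i)] There is $y\in Y^n$ with
    $d(x^j,y)/n=\avg_if_L(P_i)+O(\eta)$ for all $j$.
  \item[ii)] Suppose that $T(a)\geq\tau>0$ for some tie $a$, and that
    $\eta$ is small enough in terms of $\tau$, $d$ and $L$. Then there is
    $y\in Y^n$ with $d(x^j,y)=nf_L(x^1,\ldots,x^r)+O(1)$ for all $j$.
  \end{itemize}
\end{lemma}

\begin{proof}
  In each column choose a minimizer $y_i$ that depends only on the
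  multiset of its entries. Under the symmetric distribution $T$, all $r$
  positions have the same expected cost, namely $\avg_if_L(P_i)$. This
  proves i).

  For this $y$, the numbers $d(x^j,y)$ have mean $nf_L(x^1,\ldots,x^r)$
  and differ from it by $O(\eta n)$. In a column equal to $a$, we can
  switch to another minimizer so that the vector $(d(x^j,y))_j$ changes
  by some $v\neq0$ with coordinate sum zero. A permuted column allows
  the correspondingly permuted change.

  The permutations of $v$ span the hyperplane of vectors with sum zero,
  and they add up to zero. So the correction needed to make all distances
  equal is a non-negative combination of them, with coefficients
  $O(\eta n)$. Each permutation of $a$ occurs in at least $(\tau-\eta)n$
  columns, which is enough when $\eta$ is small. Rounding the
  coefficients to integers causes an error $O(1)$.
\end{proof}

\begin{theorem}\label{thm:ties}
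  Suppose that $\rho_L>0$, and that for every distribution $P$ with
  $f_L(P)=\rho_L$ some tie has all its entries in the support of $P$.
  Then \eqref{eq:law} holds.
\end{theorem}

\begin{proof}
  Let $Z\subseteq X^r$ be the set of ties. By compactness there is
  $\tau_0>0$ such that
  $$\rho_L-f_L(P)+P^{\otimes r}(Z)\geq\tau_0$$
  for all $P$. Fix a small $\eta$, independent of $\eps$. Let $C$ be a
  sufficiently large $((1-\eps)\rho_L,L)$-list decodable code, and take
  $C'$, $P_i$ and $\theta$ from Lemma~\ref{lem:subcode}.

  Lemma~\ref{lem:balance} i), applied to $r$ distinct words of $C'$, gives
  $\avg_if_L(P_i)\geq(1-\eps)\rho_L-O(\eta)$. For small $\eps$ and
  $\eta$, the distribution $\avg_iP_i^{\otimes r}$ therefore gives mass at
  least $\tau_0/(2q^r)$ to some tie. By part ii), any $r$ distinct words
  of $C'$ satisfy
  $$f_L(x^1,\ldots,x^r)\geq(1-\eps)\rho_L-O(1/n).$$
  Hence
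  $\beta_L((1-\eps)\rho_L)\leq\theta^{-1}\alpha_{f_L}((1-2\eps)\rho_L)$,
  and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}\label{cor:ties}
  The estimate \eqref{eq:law} holds in each of the following cases:
  \begin{itemize}
  \item[i)] $d$ is a metric on $X=Y$, and $L$ is odd;
  \item[ii)] $d$ is the Hamming metric, $q\geq3$, and $L\geq1$;
  \item[iii)] list recovery with $2\leq\ell<q$ and $L\geq\ell$.
  \end{itemize}
\end{corollary}

\begin{proof}
  In each case $\rho_L>0$. Let $P$ attain $\rho_L$.

  i) The support of $P$ contains two symbols $a\neq b$. Consider the
  tuple with $r/2$ copies of each. By the triangle inequality, both $a$
  and $b$ are minimizers, so it is a tie.

  ii) By i), we may assume that $r=2m+1$. Suppose that $P$ misses a
  symbol. Split the mass of a symbol in the support equally between that
  symbol and the missing one. This never increases the largest
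  multiplicity in a random tuple, and it decreases it with positive
  probability. Thus $f_L(P)$ increases, a contradiction. So the support
  contains three symbols, and a tuple with multiplicities $m,m,1$ is a
  tie.

  iii) The support contains distinct symbols $a_0,\ldots,a_\ell$. Take
  $r-\ell$ copies of $a_0$ and one copy of each of the others. Omitting
  $a_1$ and omitting $a_2$ give two optimal $\ell$-sets, so this is a tie.
\end{proof}

\begin{remark}
  Part i) applies to the overweight on every finite ring. It also applies
  to a homogeneous weight whenever this induces a metric, for example on
  $\mathbb Z_m$ with $6\nmid m$ \cite{heise}. List recovery with $\ell=1$
  is the Hamming case, and $\rho_L=0$ if $\ell=q$ or $L<\ell$.
\end{remark}

\subsection{Binary Codes and Even List Sizes}

One Hamming case remains. For $q=2$ and even $L$ every column has a strict
majority, and there are no ties. We treat this case directly, using two
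correlated pairs. Take $X=\{\pm1\}$, and from now on let
$t(x,y)=\avg_ix_iy_i$. The next lemma is a variant of the linear
programming argument that allows side conditions.

\begin{lemma}\label{lem:pair}
  Fix $0<\tau\leq\lambda\leq1/7$ and an integer $h\geq0$, and let $n$ be
  large in terms of these. Let $C\subseteq\{\pm1\}^n$ satisfy
  $\log|C|\geq100\lambda^2\log(1/\lambda)\,n$. Let $t_1,\ldots,t_h$ be
  positive semidefinite kernels on $C$ with entries in $[-1,1]$. Then
  there are distinct $x,y\in C$ with $t(x,y)\geq\lambda$ and
  $t_l(x,y)\geq-\tau$ for all $l$.
\end{lemma}

\begin{proof}
  All means are taken over $C$. Choose $m>0$ with
  $(h+1)e^{-m\tau}<1/2$, and put
  $$t_0=t,\qquad N=\lceil40\lambda^2n\rceil,\qquad
  F=t^{2N}(t+4\lambda)^2,$$
  $$E=\exp\bigl(m(t_0+\cdots+t_h)\bigr),\qquad E_l=E\exp(-mt_l).$$
  The kernels $E$ and $E_l$ are positive semidefinite, and their entries
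  lie between two positive constants independent of $n$. By H\"older's
  inequality and Lemma~\ref{lem:welch},
  $$\frac{\av{t^{2N+2}E_0}}{\av{t^{2N}E_0}}\geq
  \left(\frac{\av{t^{2N}E_0}}{\av{E_0}}\right)^{1/N}
  \geq(1-o(1))\frac N{2en}\geq6\lambda^2.$$
  Since $(t-2\lambda)F=t^{2N}(t^3+6\lambda t^2-32\lambda^3)$, it follows
  that $\av{tFE_0}\geq2\lambda\av{FE_0}$. For $l\geq1$ we have
  $\av{t_lFE_l}\geq0$. With $\mu_0=2\lambda$ and $\mu_l=0$ for $l\geq1$,
  Jensen's inequality gives $\av{FE}\geq e^{m\mu_l}\av{FE_l}$ for all $l$.

  Choose $(x,y)$ with probability proportional to $FE$. The event
  $t_l(x,y)<\mu_l-\tau$ has probability at most
  $e^{m(\mu_l-\tau)}\av{FE_l}/\av{FE}\leq e^{-m\tau}$. Moreover $F\leq4$
  and $\av F\geq\lambda^{2N+2}$. So the probability of $x=y$ is at most a
  constant times $\lambda^{-2N-2}/|C|$, which tends to zero. Some pair
  therefore avoids all these events.
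\end{proof}

\begin{theorem}\label{thm:binary}
  The estimate \eqref{eq:law} holds for the binary Hamming metric and
  every $L\geq1$.
\end{theorem}

\begin{proof}
  By Corollary~\ref{cor:ties} we may assume that $r$ is odd. Put
  $\lambda=A\eps$, where $A\geq2$ is a large constant and $\eps$ is so
  small that $\lambda\leq1/7$. Implied constants below do not depend on
  $A$. Suppose that $n$ is large and that $C$ is
  $((1-\eps)\rho_L,L)$-list decodable, with
  $\log|C|\geq300\lambda^2\log(1/\lambda)\,n$. We derive a contradiction.

  First let $r=3$, so that $\rho_L=1/4$. Join two codewords if
  $t\geq\lambda$. A triangle-free graph on $M$ vertices has an independent
  set of size $\lfloor\sqrt M\rfloor$, so by Lemma~\ref{lem:pair} our
  graph contains a triangle. Let $D_1\geq D_2\geq D_3$ be the distances of
  its vertices from their majority word. The sums $D_j+D_l$ are the
  pairwise distances, and so are at most $(1-\lambda)n/2$. Move the
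  majority word $\lfloor(D_1-D_2)/2\rfloor$ steps towards the first
  vertex. All three vertices then lie within distance $(1-\lambda)n/4+1$
  of it, a contradiction.

  Now let $r\geq5$. As in \cite{abp}, we use weighted average radii. For
  a probability vector $\omega\in\RR^r$, expand
  $$g_\omega(s)=\Bigl|\sum_j\omega_js_j\Bigr|
  =\sum_{|I|\text{ even}}\hat g_\omega(I)\prod_{j\in I}s_j
  \qquad(s\in\{\pm1\}^r).$$
  By convexity of the absolute value, the coefficient of $s_1s_2$ is
  non-negative whenever the other variables are fixed, and likewise for
  every pair of indices. Hence
  \begin{equation}\label{eq:fourier}
    2\,|\hat g_\omega(\{1,2,3,4\})|\leq
    \Gamma(\omega):=\hat g_\omega(\{1,2\})+\hat g_\omega(\{3,4\}).
  \end{equation}
  Let $\mu=\E[s_1\maj(s)]$ for uniform $s$. Since
  $g_\omega(s)\geq\maj(s)\sum_j\omega_js_j$, we have
  $\hat g_\omega(\emptyset)\geq\mu$. We claim that
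  \begin{equation}\label{eq:gain}
    \hat g_\omega(\emptyset)-\mu+\Gamma(\omega)\geq c_3
  \end{equation}
  for a constant $c_3>0$. By compactness, it is enough to rule out that
  the left side is zero. In that case
  $g_\omega(s)=\maj(s)\sum_j\omega_js_j$ for all $s$, and the coefficient
  of $s_1s_2$ vanishes for every choice of the other variables. If
  $s_3+\cdots+s_r=1$, this coefficient is
  \begin{equation}\label{eq:coeff}
    \tfrac12\Bigl(\omega_1+\omega_2-\sum_{j\geq3}\omega_js_j\Bigr).
  \end{equation}
  Exchanging two opposite signs shows that
  $\omega_3=\cdots=\omega_r=\omega_1+\omega_2$. The pair $\{3,4\}$
  similarly gives $\omega_1=\omega_2=\omega_3+\omega_4$. Together these
  force $\omega=0$, which proves \eqref{eq:gain}.

  For uniform $\omega$, let $\psi(a)$ be the expectation of $g_\omega$ at
  independent signs of mean $a$. A distribution $P$ of mean $a$ has
  $f_L(P)=(1-\psi(a))/2$. The function $\psi$ is even, and $\psi''$ is
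  $r(r-1)$ times the expected coefficient of $s_1s_2$. So $\psi$ is
  convex, and $\psi''(0)>0$ by \eqref{eq:coeff}. It follows that
  \begin{equation}\label{eq:stable}
    \rho_L=(1-\mu)/2\qquad\text{and}\qquad
    a^2=O\bigl(\rho_L-f_L(P)\bigr).
  \end{equation}

  We now construct the list. Using Lemma~\ref{lem:pair} with $\tau=\eps$,
  choose disjoint pairs $(x^j,y^j)$ of codewords, one after the other,
  such that
  $$t(x^j,y^j)\geq\lambda\qquad\text{and}\qquad
  \avg_i\tfrac12(1-x^l_iy^l_i)\,x^j_iy^j_i\geq-\eps\quad(l<j).$$
  The side conditions are admissible because
  $\frac12(1-x^l_iy^l_i)\in\{0,1\}$. For large $n$ we can choose any fixed
  number of pairs in this way. View them as words over $\{\pm1\}^2$, and
  apply Lemma~\ref{lem:subcode} with $\eta=\eps$. After renumbering, the
  first $r$ pairs have joint type $\eps$-close to $\avg_iP_i^{\otimes r}$,
  for certain distributions $P_i$ on $\{\pm1\}^2$.

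  Let $a_i$, $b_i$ and $p_i$ be the means under $P_i$ of the first sign,
  the second sign and their product. The choice of the pairs gives
  $$\avg_ip_i\geq\lambda-O(\eps),\qquad
  \avg_ip_i^2\leq\avg_ip_i+O(\eps).$$
  Apply Lemma~\ref{lem:balance} i) to $x^1,\ldots,x^r$ and to
  $y^1,\ldots,y^r$. List decodability and \eqref{eq:stable} then give
  $\avg_i(a_i^2+b_i^2)=O(\eps)$.

  Consider the $r$ distinct codewords
  $$(z^1,\ldots,z^r)=(x^1,y^1,x^2,y^2,x^3,\ldots,x^{r-2}),$$
  and average the expansion of $g_\omega$ over their columns. Up to
  $O(\eps)$, each monomial becomes the average of a product of factors
  $a_i$, $b_i$ and $p_i$. Unless $I$ is one of $\emptyset$, $\{1,2\}$,
  $\{3,4\}$ and $\{1,2,3,4\}$, at least two of these factors are $a_i$ or
  $b_i$, so the term is $O(\eps)$. By \eqref{eq:fourier} and
  \eqref{eq:gain}, uniformly in $\omega$,
  \begin{align*}
    \avg_ig_\omega(z^1_i,\ldots,z^r_i)
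    &\geq\hat g_\omega(\emptyset)+
      \Gamma(\omega)\avg_i\bigl(p_i-\tfrac12p_i^2\bigr)-O(\eps)\\
    &\geq\mu+c_3\lambda/2-O(\eps).
  \end{align*}
  For large $A$ this is at least $\mu+2\eps$.

  The left side is the maximum of $\sum_j\omega_j\avg_iz^j_iu_i$ over
  $u\in[-1,1]^n$. By the minimax theorem, a single $u$ satisfies
  $\avg_iz^j_iu_i\geq\mu+2\eps$ for all $j$. Round $u$ to a sign vector,
  changing its sum by at most $2$ on each of the $2^r$ classes of equal
  columns. The result lies within distance $(\rho_L-\eps)n+O(1)$ of every
  $z^j$. Since $\rho_L<1$, this contradicts list decodability.
\end{proof}

\begin{remark}
  Through the Gray isometry, Theorem~\ref{thm:binary} gives
  \eqref{eq:law} for the Lee weight on $\mathbb Z_4$ and every $L$. We have
  not proved \eqref{eq:law} for all cost functions. In particular, the
  overweight on a general ring with even $L$ is covered only in the
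  average-radius sense, or when the hypothesis of Theorem~\ref{thm:ties}
  holds.
\end{remark}

\end{document}
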